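# How Many Cooperative Bandit Agents Can an Attacker Mislead?

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), agents with different arm sets pool their observations. Pooling spreads poisoned rewards, but it also obstructs the attacker, because the arm to which one agent is diverted may be the arm that must be hidden from another. We determine how many agents this effect can protect. If each of $M$ agents holds at least $r$ arms, an attack of sublinear cost forces about $M^{1-1/r}$ of them into linear regret under every no-regret algorithm. On suitable instances, cooperative UCB loses no more than this, even when every agent is attacked. The bounds match within a factor $1+O(\log r/r)$, uniformly in $M$, and exactly for $r=2$. They rest on an exact description of the groups that a given set of attacked agents can mislead, both under cooperative UCB and under an optimal defense that we construct. Finally, $M^{-1/r}$ is essentially the best polynomial-time approximation ratio for maximizing the number of affected agents, unless P = NP. This corrects a previously claimed ratio of $1-1/e$.

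## 1 Introduction

In CMA2B, $M$ agents play a common stochastic bandit for $T$ rounds, each restricted to its own subset of the $K$ arms. The cooperative UCB algorithm (CO-UCB) pools their observations and attains order-optimal total regret [2].

Zuo et al. [1] showed that pooling also helps an attacker. By altering the rewards of a few *target agents* at cost $o(T)$, the attacker can give many agents linear regret. They proposed to maximize the number of these *affected agents*, and they found an obstacle. Let two agents hold arms $\{1,2\}$ and $\{2,3\}$, in decreasing order of mean. If the first agent is misled, it samples arm 2 so often that hiding this arm from the second agent has linear cost.

For the defender, this example is good news. Agents that learn alone can all be misled [4], whereas here sharing saves one agent out of two. We therefore ask: *how many of the $M$ agents can cooperation protect?* The answer is almost all of them when arm sets are small. With two arms per agent, the unavoidable loss is exactly the least integer $w$ with $w(w+1)\ge M$. The example above is the case $w=1$.

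**Our Contributions.**

- In Section 3, we characterize the groups that can be misled, for every instance and target set. Against CO-UCB, the attacker needs *one* holder of each arm that it hides. Against our defense, which keeps the regret order of CO-UCB, it needs *every* holder. No no-regret algorithm can require more.
- In Section 4.1, we prove our main result, the $M^{1-1/r}$ law. We also solve the version in which the arm sets must be chosen before the means are known.
- In Section 4.2, we give a polynomial-time selection algorithm that attains the law. We prove matching NP-hardness for constant $r$ and for $r=c\log M$.

All proofs are in the appendix.

**Related Work.** Reward attacks on a single bandit learner are studied in [3, 4, 5]. Liu and Shroff [4] attack arbitrary low-regret learners, and Theorem 1(a) adapts their idea. The attackability of a prescribed target has been characterized for linear bandits [6], combinatorial bandits [7] and linear MDPs [8]. To our knowledge, only [1] treats the number of affected agents. It gives a pairwise conflict criterion and impossibility results for two examples with two agents.

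Existing defenses use a known attack budget or accept polynomial regret [9], face an adversary who moves before the learner [10], or use verified rewards [11, 12]. Vial et al. [13] protect honest agents from malicious recommendations. Our defense also protects the attacked agents. Like refereed delegation [14], it relies on one honest party of unknown identity.

Our extremal instances use Turán systems, as Alon [15] and Akolzin and Shabanov [16] do for hypergraph coloring. Lemma 3 is a version of the construction of Frankl and Rödl [17] and Sidorenko [18], with a degree bound added.

## 2 Preliminaries

The arms have unknown means $b>\mu(1)>\dots>\mu(K)>0$, with smallest gap $\Delta$. A pull of arm $k$ returns $\mu(k)$ plus independent, centered, $\sigma^2$-sub-Gaussian noise whose law depends only on $k$. Agent $m$ *holds* the arms in $\mathcal K^{(m)}$, where $|\mathcal K^{(m)}|\ge2$, and every arm has a holder. The agents know $T$ and the arm sets, and they share all observations.

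The best arm in $\mathcal K^{(m)}$ is the *local optimal arm* $k_*^{(m)}$. Any other pull by $m$ is a *mistake*, and $N^{(m)}(T)$ counts these. The regret of $m$ lies between $\Delta N^{(m)}(T)$ and $bN^{(m)}(T)$, and $R(T)$ is the total regret. An algorithm is *no-regret* if, without attack, $\mathbb E R(T)=o(T)$ for every assignment of distinct means in $(0,b)$ to the arms. Logarithms are natural.

**CO-UCB.** Let $n_t(k)$ and $\hat\mu_t(k)$ be the pooled count and post-attack mean of arm $k$ at the start of round $t$. Each agent pulls a local arm that maximizes
$$U_t(k)=\hat\mu_t(k)+\frac{\beta_t}{\sqrt{n_t(k)}},\qquad \beta_t=\sqrt{\tfrac{\alpha}{2}\log t},$$
where $\alpha>0$ and unpulled arms have index $+\infty$. Our results on CO-UCB hold for any tie-breaking rule, with or without the clipping of indices to $[0,b]$ used in [1].

**Threat model.** The attacker knows the instance, the algorithm and $T$, and it sees all past and current actions and rewards. It may alter the rewards of the agents in a target set $\mathcal D$, which the agents do not know. Its cost $C(T)$ is the sum of the absolute alterations. An attack is *sublinear* if $C(T)/T\to0$ in probability.

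An attack *misleads* a group $\mathcal A$ of agents if, for some $c>0$,
$$\limsup_{T\to\infty}\Pr\big[N^{(m)}(T)\ge cT\text{ for all }m\in\mathcal A\big]>0 .$$
It *fully misleads* $\mathcal A$ if $N^{(m)}(T)/T\to1$ in probability for all $m\in\mathcal A$. Our attacks achieve the stronger goal, and our impossibility results exclude the weaker one. Victims are counted on a single run, since attacking one random victim would already give everyone linear *expected* regret.

## 3 Attacks on a Given Group

### 3.1 Attack Objectives

The pairwise criterion of [1] does not decide which groups can be misled. Agents holding $\{1,3\}$ and $\{2,3\}$ do not conflict. However, a bystander holding $\{1,2\}$ must keep sampling the best arm of one of them. The following condition accounts for all agents.

**Condition 1 (Hideable arms).** A set $S$ of arms is *hideable* if it contains no local arm set $\mathcal K^{(m)}$.

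**Theorem 1.** *Fix an instance, a target set $\mathcal D$ and a group $\mathcal A$. Let $S=\{k_*^{(m)}:m\in\mathcal A\}$.*

*(a) Suppose that $S$ is hideable and $\mathcal D$ contains every holder of each arm in $S$. Then, against every no-regret algorithm, some sublinear attack fully misleads $\mathcal A$.*

*(b) Against Algorithm 1 below, with $\alpha\ge8\sigma^2$ and $L=\lceil\sqrt{\log T}\rceil$, a sublinear attack can mislead $\mathcal A$ only if both conditions in (a) hold. This algorithm is no-regret.*

*(c) Against CO-UCB, a sublinear attack can mislead $\mathcal A$ if and only if $S$ is hideable and $\mathcal D$ contains at least one holder of each arm in $S$. In that case, cost $O(K\log T)$ suffices to fully mislead $\mathcal A$.*

By (c), the smallest target set against CO-UCB is a minimum set cover of $S$. By (a) and (b), Algorithm 1 is an optimal defense for all instances and target sets simultaneously. In the homogeneous setting, where everyone holds every arm, one target defeats CO-UCB, while $M-1$ targets cannot mislead any agent running Algorithm 1.

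### 3.2 Audited CO-UCB

Each holder of arm $k$ has an empirical mean of its own observations of $k$. Let $I(k)$ be the smallest closed interval containing these individual means. Note that $I(k)$ contains the pooled mean.

> **Algorithm 1: Audited CO-UCB** (parameters $\alpha$ and $L\ge1$)
>
> To *probe* an arm, spend one round in which all its holders pull it. Other agents pull any local arm.
>
> 1. Probe every arm $L$ times.
> 2. Repeat until round $T$:
>    - **Audit.** If $I(j)\cap I(k)\ne\emptyset$ for some arms $j\ne k$, probe $j$ and then $k$.
>    - **Index round.** Otherwise, play one round of unclipped CO-UCB with $\beta_T$ in place of $\beta_t$.

Let $\tilde\Delta_k$ be the smallest positive gap $\mu(k_*^{(m)})-\mu(k)$ over holders $m$ of $k$, or $\infty$ if there is none. Put
$$n_0=\left\lceil\frac{8C(T)}{\Delta}+\frac{32\alpha\log T}{\Delta^2}\right\rceil,\qquad \delta_L=\frac{64MK\sigma^2}{\Delta^2}\,e^{-(L-1)\Delta^2/(32\sigma^2)} .$$

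**Theorem 2.** *Suppose that $T\ge2$ and $\alpha\ge8\sigma^2$.*

*(a) Without attack, Algorithm 1 satisfies*
$$\mathbb ER(T)\le\sum_k\frac{4\alpha\log T}{\tilde\Delta_k}+bM(KL+2\delta_L+K+2KM).$$

*(b) Under any attack, the following holds with probability at least $1-\delta_L$. There is a hideable set $S'$, consisting of arms held only by targets, such that every agent with $k_*^{(m)}\notin S'$ makes at most $KL+3Kn_0$ mistakes.*

For $L=\lceil\sqrt{\log T}\rceil$, the second term in (a) is $o(\log T)$. The first term has the order of the CO-UCB bound in [2].

*Key idea.* The agents never need to learn who is attacked. Two intervals overlap only if some individual mean is wrong by at least $\Delta/2$. An audit adds a sample to that mean, so prolonging the audits has linear cost. When no intervals overlap, one unattacked holder of a good arm keeps its whole interval above that of any well-sampled worse arm.

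## 4 Attacks on the Largest Group

Let $w(k)$ be the number of agents whose local optimal arm is $k$. Write $w(S)=\sum_{k\in S}w(k)$, and define
$$W=\max\{w(S):S\text{ hideable}\}.$$
By Theorem 1, an attacker with access to all agents can fully mislead $W$ of them under every no-regret algorithm. It cannot mislead $W+1$ under CO-UCB or Algorithm 1. Thus $W$ is exactly the optimal number of affected agents.

### 4.1 Number of Affected Agents

Consider systems of $M$ agents, each holding at least $r\ge2$ arms, with $K$ unrestricted. Define
$$f(M,r)=\min_{\text{arm sets}}\ \min_{\text{means}}W,\qquad g(M,r)=\min_{\text{arm sets}}\ \max_{\text{means}}W .$$
The attacker can always affect $f(M,r)$ agents. A designer who assigns arms without knowing the means can limit the loss to $g(M,r)$.

**Theorem 3.** *For all $M\ge1$ and $r\ge2$:*

*(a)* $\ (er)^{-1/r}M^{1-1/r}\le f(M,r)\le(36r^6)^{1/r}M^{1-1/r}$.

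*(b) $f(M,2)$ is the least positive integer $w$ with $w(w+1)\ge M$.*

*(c)* $\ \displaystyle (er)^{-1/r}\le\frac{g(M,r)}{M\big(1-(1-M^{-1/r})^r\big)}\le\Big(1+\frac2r\Big)(64r^7)^{1/r}$.

All prefactors lie between positive absolute constants and equal $1+O(\log r/r)$. This gives two thresholds as $M\to\infty$.

- Some instance protects all but $o(M)$ agents if and only if $r=o(\log M)$. For $r\sim c\log M$, the unavoidable fraction $f/M$ tends to $e^{-1/c}$.
- For $r\sim c\log M/\log\log M$, the fraction $g/M$ tends to $0$ if $c<1$ and to $1$ if $c>1$.

*Key idea.* If each arm is selected with probability slightly below $M^{-1/r}$, then on average less than one arm set is selected entirely. A small repair makes the selection hideable. For the converse, we use roughly $p^{-r}$ agents to ensure that no hideable set has density above $p$ in a core of arms. We then spread the local optimal arms evenly over that core.

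### 4.2 Affected Agents Selection

The AAS algorithm of [1] scans the arms in decreasing order of $w(k)$ and keeps an arm whenever the selected set stays hideable. Theorem 2 of [1] asserts that AAS is a $(1-1/e)$-approximation. This does not hold.

Take $n\ge4$ agents holding $\{i,n+1\}$ for $i=1,\dots,n$. Add two agents holding $\{n+1,n+2\}$ and $\{n+1,n+3\}$. AAS selects arm $n+1$, rejects arms $1,\dots,n$, and affects two agents. Yet the first $n$ agents are pairwise conflict-free and $\{1,\dots,n\}$ is hideable. The ratio is $2/(M-2)$.

The following algorithm instead derandomizes the lower bound in Theorem 3(a). Let $w_{\max}=\max_kw(k)$ and
$$\Phi(x)=\sum_kw(k)x_k-w_{\max}\sum_m\prod_{k\in\mathcal K^{(m)}}x_k .$$

> **Algorithm 2: Selection by Rounding**
>
> 1. Set $x_k=(rM)^{-1/r}$ for every arm $k$.
> 2. For each $k$ in turn, set $x_k$ to whichever of $0$ and $1$ gives the larger $\Phi$.
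> 3. Let $S=\{k:x_k=1\}$. While $S$ contains some $\mathcal K^{(m)}$, remove one arm of $\mathcal K^{(m)}$ from $S$.
> 4. Return $S$ or a single arm of weight $w_{\max}$, whichever is heavier.

**Theorem 4.** *If every agent holds at least $r$ arms, Algorithm 2 returns in polynomial time a hideable set of weight at least $(er)^{-1/r}M^{1-1/r}$. Unless P = NP, for any fixed $\varepsilon>0$, no polynomial-time algorithm always finds a hideable set of weight at least*

*(a) $M^{-1/r+\varepsilon}\,W$ when every agent holds exactly $r$ arms, for fixed $r\ge2$; or*

*(b) $(e^{-1/c}+\varepsilon)\,W$ when every agent holds at least $c\log M$ arms, for fixed $c>0$.*

Since $W\le M$, Algorithm 2 has an essentially optimal ratio in both regimes. In particular, let $c_*=1/\log\frac e{e-1}\approx2.18$. With at least $c\log M$ arms per agent, the ratio $1-1/e$ is NP-hard for $c<c_*$. It is attainable for $c>c_*$, using exhaustive search when $M$ is bounded.

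## 5 Concluding Remarks

Cooperation can reduce the number of misled agents from $M$ to about $M^{1-1/r}$, and no algorithm or assignment of arms reduces it further. Our analysis assumes distinct means, a known horizon and immediate sharing, and it does not optimize the attack cost. The exact leading constant of $f(M,r)$ for fixed $r\ge3$ remains open. So does the analogue of Theorem 1(c) when each single alteration must be bounded.

## Appendix A: Proofs

Order the pulls of arm $k$ by round and then by agent. Each pull is chosen before its noise is drawn, so the successive noise values are i.i.d. under any attack. Extend them to an infinite i.i.d. sequence, and let $\xi_k(n)$ be the average of the first $n$. Define $\xi_{m,k}(n)$ likewise from the pulls of $k$ by agent $m$. Each such average has absolute value at least $x$ with probability at most $2e^{-nx^2/(2\sigma^2)}$.

**Lemma 1.** *The following hold on every run of CO-UCB or Algorithm 1.*

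*(i) If $n_t(k)\ge n_0$ and $|\xi_k(n_t(k))|<\Delta/4$, then*
$$\mu(k)-\Delta/2<\hat\mu_t(k)\le U_t(k)<\mu(k)+\Delta/2.$$

*(ii) If $Kn_0\le T$, the set $S_0$ of arms with fewer than $n_0$ pooled pulls in the first $Kn_0$ rounds is hideable.*

*Proof.* For (i), the attack shifts the pooled mean by at most $C(T)/n_0\le\Delta/8$, and the bonus is at most $\beta_T/\sqrt{n_0}\le\Delta/8$. For (ii), each agent pulls one of its arms at least $n_0$ times in those rounds. ∎

### A.1 Proof of Theorem 1

**(a)** Choose distinct values $\mu'(k)\in(0,\mu(K))$ for $k\in S$, and put $\mu'=\mu$ elsewhere. Subtract $\mu(k)-\mu'(k)$ from every reward of every $k\in S$. This is allowed because all holders of these arms are targets. The observations now have the law of an unattacked run with means $\mu'$.

Every agent holds an arm outside $S$. Under $\mu'$, each pull in $S$ therefore has regret at least $\mu(K)-\max_{k\in S}\mu'(k)>0$. The no-regret property gives $o(T)$ expected pulls in $S$. Each costs the attacker at most $b$, and every other pull by a member of $\mathcal A$ is a mistake.

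**(b)** We use Theorem 2, which is proved independently below. Its first part gives the no-regret property. For a sublinear attack, $(KL+3Kn_0)/T\to0$ in probability, and $\delta_L\to0$. If $\mathcal A$ is misled, it follows that $S\subseteq S'$ with positive probability for some $T$. Both conditions pass from $S'$ to its subset $S$.

**(c)** Put $\epsilon=\min\{\Delta/8,\mu(K)/2\}$ and
$$Y=\max_k\sup_{n\ge1}\sqrt n\,\big(|\xi_k(n)|-\epsilon\big)_+ ,$$
so that $|\xi_k(n)|\le\epsilon+Y/\sqrt n$. By the strong law of large numbers, each of the $K$ suprema is almost surely finite. Its law depends on neither $T$ nor the attack. Hence $\Pr[Y\le y_T]\to1$ whenever $y_T\to\infty$.

*Necessity.* With probability tending to one, $Y\le\beta_{\sqrt T}$ and $Kn_0\le T$. Then $|\xi_k(n)|<\Delta/4$ for all $k$ and all $n\ge n_0$. Let $S'$ consist of the arms of $S_0$ held by some target.

Consider an agent whose local optimal arm $k$ is not in $S'$, and a round $t>\max\{Kn_0,\sqrt T\}$. We claim that $U_t(k)>\mu(k)-\Delta/2$. If $k\notin S_0$, this is Lemma 1(i). Otherwise $k$ is never altered, and $\beta_t\ge Y$ gives $U_t(k)\ge\mu(k)-\epsilon$.

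Any other local arm $j$ with $n_t(j)\ge n_0$ has $U_t(j)<\mu(j)+\Delta/2\le\mu(k)-\Delta/2$. The level $\mu(k)-\Delta/2$ lies in $(0,b)$, so clipping preserves the comparison. Every mistake in these rounds thus raises a count that is below $n_0$. In total the agent makes at most $2Kn_0+\sqrt T$ mistakes, which is $o(T)$ in probability. As in (b), a misled group must have $S\subseteq S'$ with positive probability. So $S$ is hideable and each of its arms is held by a target.

*Sufficiency.* Let
$$t_1=\lceil\sqrt{\log T}\rceil,\qquad\gamma=(\log t_1)^{1/4},\qquad t_0=\lceil\sqrt\gamma\rceil .$$
The first time any target pulls arm $k$, lower one such reward by $\log T$ if $k\in S$, and by $\gamma$ otherwise. Call $k$ *hit* from then on. The total cost is $O(K\log T)$. Take $T$ large and assume $Y\le\beta_{t_0}$, which has probability tending to one.

After round $t_0$, an arm that is not hit has index at least $\mu(K)-\epsilon>0$. In rounds $t_0<t\le t_0+K$, a hit arm has count $n\le M(t_0+K)$, and
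$$nU_t(k)\le n(b+\epsilon)+2\sqrt n\,\beta_{t_0+K}-\gamma\le O(\sqrt\gamma)-\gamma<0 .$$
In each of these rounds, a target that holds arms not yet hit therefore pulls one of them. Hence all of $S$ is hit by round $t_0+K\le t_1$.

After round $t_1$, every arm outside $S$ has positive index, because $\beta_{t_1}=\Theta(\gamma^2)$ exceeds $Y+\gamma$. An arm $k\in S$ enters this period with count $n\le Mt_1$. While that count is unchanged,
$$nU_t(k)\le n(b+\epsilon)+2\sqrt n\,\beta_T-\log T\le O\big((\log T)^{3/4}\big)-\log T<0 .$$
Every agent holds an arm outside $S$, and a positive index beats a negative one with or without clipping. By induction, no arm of $S$ is pulled after round $t_1$. ∎

### A.2 Proof of Theorem 2

Let $Z$ count the triples $(m,k,n)$ with $k\in\mathcal K^{(m)}$, $n\ge L$ and $|\xi_{m,k}(n)|\ge\Delta/4$. Summing the tail bound gives $\mathbb EZ\le\delta_L$.

When an audit starts, some agent $m$ has an individual mean for an audited arm $k$ that is wrong by at least $\Delta/2$. Otherwise the two intervals would be disjoint. Charge the audit to $(m,k,n)$, where $n\ge L$ is the number of samples in that mean. The audit increases $n$, so no triple is charged twice. Either the triple is counted by $Z$, or the attacker has spent at least $n\Delta/4$ on the pair $(m,k)$. Summing over pairs gives
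$$\#\text{audits}\le Z+4C(T)/\Delta.\tag{1}$$

**(a)** By (1), the probes contribute at most $bM(KL+2\delta_L)$ to the expected regret. The event that $|\xi_k(n)|\le\beta_T/\sqrt n$ for all $k$ and all $n\le MT$ fails with probability at most $2KMT^{1-\alpha/(4\sigma^2)}\le2KM/T$. Its failure contributes at most $2bKM^2$.

On this event, a mistake on arm $k$ in an index round has regret at most $2\beta_T/\sqrt{n_t(k)}$. In particular, $n_t(k)\le4\beta_T^2/\tilde\Delta_k^2$. If this is the $i$-th pull of $k$, then $n_t(k)\ge i-M$. These mistakes therefore cost at most
$$bM+\sum_{1\le s\le4\beta_T^2/\tilde\Delta_k^2}\frac{2\beta_T}{\sqrt s}\le bM+\frac{4\alpha\log T}{\tilde\Delta_k}.$$
Summing over $k$ proves (a).

**(b)** Assume $Z=0$, which has probability at least $1-\delta_L$. Pooled noise averages are convex combinations of individual ones, so after Step 1 they are below $\Delta/4$ in absolute value. If $Kn_0>T$, the claim holds with $S'=\emptyset$. Otherwise let $S'$ consist of the arms of $S_0$ held only by targets.

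Consider an agent with local optimal arm $k\notin S'$. Suppose that, in an index round $t>Kn_0$, it pulls an arm $j\ne k$ with $n_t(j)\ge n_0$. Lemma 1(i), applied to $j$, gives
$$U_t(k)\le U_t(j)<\mu(k)-\Delta/2 .$$
Applied to $k$, the lemma now forces $n_t(k)<n_0$. Thus $k\in S_0\setminus S'$, so $k$ has an unattacked holder. That holder's individual mean $z$ exceeds $\mu(k)-\Delta/4$. Also, $k$ has a larger bonus than $j$, so
$$\hat\mu_t(k)<\hat\mu_t(j)<\mu(k)-\Delta/2<z .$$
Both $\hat\mu_t(k)$ and $z$ lie in $I(k)$. Hence $\hat\mu_t(j)\in I(j)\cap I(k)$, which is impossible in an index round.

The agent therefore makes at most $Kn_0$ mistakes in index rounds after round $Kn_0$. Adding the first $Kn_0$ rounds, Step 1 and the audits gives at most $2Kn_0+KL+8C(T)/\Delta\le KL+3Kn_0$ mistakes. ∎

### A.3 Proof of Theorem 3

A vertex set of a hypergraph is *independent* if it contains no edge.

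**Lemma 2 (Padding).** *Let $H$ be a hypergraph with ranked vertices and edges of size at least $r$. For each vertex $k$, let $w_k$ be an integer at least the number of edges whose best vertex is $k$. Then there is an instance with $\sum_kw_k$ agents, each holding at least $r$ arms, in which $W$ is the maximum weight of an independent set of $H$.*

*Proof.* Use the vertices as arms and create one agent for each edge. For each $k$, add agents until $w(k)=w_k$. Each added agent holds $k$ and $r-1$ new private arms, ranked below all vertices. Private arms have weight zero and can be omitted from any selection. A set of vertices is hideable exactly when it is independent. Vertices without a holder have weight zero and are discarded. ∎

**Lemma 3.** *Let $r\ge2$, $\ell=r^2$ and $x\ge\ell$. There is an $r$-uniform hypergraph on $v$ vertices, with $r(r-1)\le v\le x$, whose independent sets have at most $\ell-1$ vertices, and which satisfies*
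$$\frac{\ell-1}{v}\le\frac r{r-1}\cdot\frac\ell x,\qquad\text{maximum degree}\le\frac{4r^6(x/\ell)^r}{v}.$$

*Proof.* Put $n=\lfloor x\rfloor$ and $Q=\ell^r$. Mark each $r$-set of residues modulo $Q$ independently with probability $q=\min\{1,(\ell\log Q+1)/\binom\ell r\}$. By a union bound over at most $Q^\ell$ sets, with probability at least $1-1/e$ every $\ell$-set of residues contains a marked set.

Declare an $r$-subset of $\{1,\dots,n\}$ an edge if two of its elements are congruent modulo $Q$, or if its residues form a marked set. On the event above, every $\ell$-set of vertices contains an edge.

Each vertex is congruent to at most $(n-1)/Q$ others. The expected number of edges is therefore at most
$$\Big(q+\frac{r^2}{2Q}\Big)\binom nr\le\Big(2r^3\log r+1+\frac{r^2}2\Big)\frac{\binom nr}{\binom\ell r}\le2r^4\Big(\frac x\ell\Big)^r .$$
Here we used $Q\ge\binom\ell r$, $\log r\le r/e$ and $\prod_{i<r}(1-i/\ell)\ge1/2$. By Markov's inequality and $1/2+1/e<1$, some outcome in the event has at most $E=4r^4(x/\ell)^r$ edges.

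At most $n/r$ vertices have degree above $r^2E/n$. Delete them and take the induced hypergraph. It has $v\ge(1-1/r)n$ vertices, and $n\ge\max\{\ell,(1-1/\ell)x\}$. These inequalities give all the stated bounds. ∎

Put $\varphi(p)=1-(1-p)^r$ on $[0,1]$ and $\varphi(p)=1$ for $p>1$. This function is nondecreasing and concave, with $\varphi(0)=0$. Hence $\varphi(\lambda p)\le\lambda\varphi(p)$ for $\lambda\ge1$.

**Lower bounds in (a) and (c).** Select each arm independently with probability $p=(rM)^{-1/r}$. The expected number of agents whose whole arm set is selected is at most $Mp^r=1/r$. Removing one arm for each such agent leaves a hideable set. Singletons are hideable, so each removal loses weight at most $W$. Thus $W\ge Mp-W/r$, and $1+1/r\le e^{1/r}$ gives the bound in (a).

For (c), fix the arm sets and let $G$ be the maximum of $W$ over the means. Any hideable set can be ranked above all other arms. So $G$ is the largest number of agents whose arm sets meet a single hideable set. In particular, each arm has at most $G$ holders. The same random selection gives $G\ge M\varphi(p)-G/r$. Finally, $\varphi(p)\ge r^{-1/r}\varphi(M^{-1/r})$.

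**Upper bound in (a).** If $M<4r^6$, the bound exceeds $M$. Otherwise apply Lemma 3 with $x=\ell\,(M/(4r^6))^{1/r}$. All degrees are at most $M/v$, and $M/v\ge M/x\ge4r^4\ge r$. Rank the vertices arbitrarily. Apply Lemma 2 with weights $\lfloor M/v\rfloor$ and $\lceil M/v\rceil$ that sum to $M$. Then
$$W\le(\ell-1)\Big(1+\frac1r\Big)\frac Mv\le\frac{r+1}{r-1}(4r^6)^{1/r}M^{1-1/r}.$$
The bound follows from $\big(\frac{r+1}{r-1}\big)^r\le9$.

**Part (b).** In any instance, join the two best arms of each agent by an edge. Arm $k$ has at most $w(k)\le W$ neighbors of smaller mean. Greedy coloring from the worst arm upward therefore uses at most $W+1$ colors. Each color class is hideable, so $M\le W(W+1)$.

Conversely, let $w$ be the least positive integer with $w(w+1)\ge M$. Then $M\ge w(w-1)+1\ge\binom{w+1}2$. In a ranked complete graph on $w+1$ vertices, each vertex is the best vertex of at most $w$ edges. We can thus apply Lemma 2 with weights at most $w$ that sum to $M$. Independent sets have at most one vertex, so $W\le w$.

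**Upper bound in (c).** Put
$$\rho=\Big(\frac r{r-1}\Big)^2\Big(\frac{4r^7}M\Big)^{1/r}\le(64r^7)^{1/r}M^{-1/r}.$$
By concavity, it suffices to show $g(M,r)\le(1+2/r)M\varphi(\rho)$. This is trivial if $\rho\ge1$, so assume $\rho<1$. Then $y=(M/(4r^7))^{1/r}>1$.

Apply Lemma 3 with $x=\ell y$. The degrees are at most $M/(rv)$, so there are fewer than $M$ edges. Create one agent per edge. Then add agents holding independent uniformly random $r$-sets of vertices, until there are $M$ agents.

Fix a nonempty set $S$ of at most $\ell-1$ vertices. Since $v-r+1\ge(1-1/r)v$, we have $|S|/(v-r+1)\le\rho$. Hence $S$ meets at most $M\rho/r\le M\varphi(\rho)/r$ of the edges, and it meets each random set with probability at most $\varphi(\rho)$. By the Chernoff bound and $\varphi(\rho)\ge\rho\ge1/y$, the probability that $S$ meets more than $(1+1/r)M\varphi(\rho)$ random sets is at most
$$\exp\Big(-\frac{M\varphi(\rho)}{3r^2}\Big)\le\exp\Big(-\frac43r^5y^{r-1}\Big).$$
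There are at most $x^\ell\le\exp(r^4y)$ choices of $S$. So some outcome satisfies the bound for all of them. Every hideable set has at most $\ell-1$ vertices, and therefore $W\le(1+2/r)M\varphi(\rho)$ for every choice of means. ∎

### A.4 Proof of Theorem 4

**The algorithm.** Let $p=(rM)^{-1/r}$. Initially $\Phi\ge Mp-w_{\max}/r$. Since $\Phi$ is affine in each coordinate, Step 2 does not decrease it. Step 3 loses at most $w_{\max}$ per contained arm set, so the resulting weight is at least the final value of $\Phi$. The returned weight $V$ satisfies $V\ge w_{\max}$ and $V\ge Mp-w_{\max}/r$. Hence $V\ge Mp/(1+1/r)\ge e^{-1/r}Mp$. The last inequality has relative slack $\Theta(r^{-2})$, so $p$ can be rounded down to a rational with $O(\log(rM))$ bits. The running time is then polynomial.

**(a)** For every $\eta>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within a factor $n^{1-\eta}$ [19]. Given a graph $G$ on $n\ge r$ vertices, let $H$ consist of all $r$-sets that contain an edge of $G$. Apply Lemma 2 with all weights equal to $n^{r-1}$, so that $M=n^r$.

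Independent sets of $G$ are independent in $H$. Conversely, an independent set of $H$ with at least $r$ vertices is independent in $G$. A smaller one can be replaced by a single vertex, losing a factor of at most $r$. An algorithm with ratio $M^{-1/r+\varepsilon}=n^{-1+r\varepsilon}$ would thus approximate the problem on $G$ within $rn^{1-r\varepsilon}$, which implies P = NP.

**(b)** We use the following result of Dinur, Guruswami, Khot and Regev [20, Lemmas 4.2 and 4.3 of the arXiv version, with weights removed by vertex duplication as noted there]. For every $\eta>0$ there is an integer $s$ such that it is NP-hard to distinguish two cases for an $s$-uniform hypergraph $H_0$ on $n$ vertices:

- **Yes:** some independent set has at least $(1-\eta)n$ vertices.
- **No:** every independent set has at most $\eta n$ vertices.

Let $\theta=e^{-1/c}$. Fix $\eta>0$ with $\theta+3\eta<1$ and $(\theta+4\eta)/(1-2\eta)<\theta+\varepsilon$. For a constant $a$, put
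$$r=\lceil a\log n\rceil,\qquad M=\lfloor\theta^{-r}\rfloor,\qquad h=\lceil r/\eta\rceil .$$
Then $r\ge c\log M$, and both $M$ and $2^h$ are polynomial in $n$. Taking $a$ and then $n$ large, we may assume
$$(1+\eta/\theta)^r\ge4n^{s+2},\qquad n\le\eta M,\qquad h\le\eta n .$$

Split the vertices into blocks of size $h$, leaving out fewer than $h$ vertices. Call a subset of a block *dense* if it has at least $(\theta+2\eta)h$ elements. A uniformly random $r$-subset of the block lies in a given dense set with probability at least $(\theta+2\eta-r/h)^r\ge(\theta+\eta)^r$.

In each block, repeatedly choose the $r$-set that lies in the most dense sets not yet containing a chosen set. Since $2^he^{-h}<1$, after $\lceil h(\theta+\eta)^{-r}\rceil$ choices every dense set contains a chosen set. This takes polynomial time. Over all blocks, it produces a family $\mathcal B$ of at most $2n(\theta+\eta)^{-r}$ sets.

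Let $H$ have the edges $F\cup B$, where $F$ is an edge of $H_0$ and $B\in\mathcal B$. These edges have size at least $r$, and their number is at most
$$2n^{s+1}(\theta+\eta)^{-r}\le\frac{\theta^{-r}}{2n}\le\frac Mn .$$
Apply Lemma 2 with weights $\lfloor M/n\rfloor$ and $\lceil M/n\rceil$ that sum to $M$.

In the Yes case, the large independent set of $H_0$ is independent in $H$. Hence $W\ge(1-\eta)M-n\ge(1-2\eta)M$.

In the No case, any set of more than $(\theta+3\eta)n$ vertices contains an edge $F$ of $H_0$. It is also dense in some block, so it contains some $B\in\mathcal B$ and is not independent in $H$. Hence $W\le(\theta+3\eta)M+n\le(\theta+4\eta)M$.

By the choice of $\eta$, an algorithm with ratio $\theta+\varepsilon$ would distinguish the two cases. ∎
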